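# Incremental Dissipativity of Nonlinear Systems via a Single Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differential dissipativity concerns the linearizations of a system, while incremental dissipativity compares its trajectories. Verhoek, Koelewijn, Haesaert and Tóth showed that the first implies the second for $(Q,S,R)$ supply functions with $R\preceq0$. Their setting is that of $\mathcal C^1$ systems on convex sets, with trajectories that start from rest and can be interpolated. This paper gives a simpler proof in the same setting. The scalar mean value theorem selects one variation whose supply does not exceed that of the increment, after which Willems' available storage completes the argument. The proof needs no minimum energy path, no integration along a path, and no regularity of the differential storage function. For trajectories that need not start from rest, the conclusion persists if any two states are joined by a path of finite energy. Two examples show that neither this proviso nor the condition $R\preceq0$ can be omitted.

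## 1 Introduction

Dissipativity theory [12] treats stability and performance through one inequality between stored and supplied energy. Tracking and disturbance rejection call for its *incremental* version, which concerns two arbitrary trajectories. The *differential* version [1] concerns only the linearized dynamics, and is often easier to verify. Verhoek, Koelewijn, Haesaert and Tóth [9, Thm. 6] proved that differential dissipativity implies incremental dissipativity for every quadratic supply function with output weight $R\preceq0$, in the setting recalled in Section 2. This is the central result behind their convex performance tests.

Several related results are available. For the $\mathcal L_2$-gain, the passage from linearizations to increments follows from the mean value theorem in norm [2], whose relation to arguments based on path length is studied in [5]. The incremental $\mathcal L_2$-gain has also been characterized by dissipativity of two copies of the system, see [10, Thm. 2.7] and the references there. Passivity is treated in [3, 4], and [7] gives an overview. For general quadratic supplies, the closest works are [9] and the input-output result of Wang and Manchester [11, Prop. 1]. Both integrate the differential inequality over a family of trajectories, exchange two integrals, and estimate the output term by an integral form of the Cauchy–Schwarz inequality. To obtain a storage function, [9] also minimizes an energy over paths in the state space.

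We show that a single member of the family suffices. The contributions are (i) a short proof of [9, Thm. 6] for an arbitrary differential storage function, (ii) bounds on the incremental storage function, which also cover free initial states when paths of finite energy exist, and (iii) a negative answer to the question in [9, Rem. 7] of whether the theorem extends to positive definite or indefinite $R$.

The tools are classical. Pairing a curve with its own increment and applying the scalar mean value theorem is the textbook proof of the mean value inequality [6, Thm. 5.19]. The available storage is due to Willems [12], and the affine interpolation of inputs is the one used in [9, 11]. Our observation is that the textbook argument works for the *indefinite* form given by the supply, and that it provides exactly the bound that Willems' construction requires.

Section 2 fixes the setting, and Section 3 contains the proof and its consequences. The examples are in Section 4 and the conclusions in Section 5.

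*Notation.* The non-negative reals are denoted by $\mathbb R_0^+$, and $\mathrm{col}(u,y)$ stacks $u$ and $y$. For symmetric matrices, $\preceq$ is the semidefinite order. For two signals $z$ and $\tilde z$, we write $\Delta z=z-\tilde z$.

## 2 Problem definition

We work in the setting of [9, Sec. 2]. The system is

$$
\dot x=f(x,u),\qquad y=h(x,u), \tag{1}
$$

where $f,h\in\mathcal C^1$ on $\mathcal X\times\mathcal U$, and $\mathcal X\subseteq\mathbb R^{n_\mathrm x}$ and $\mathcal U\subseteq\mathbb R^{n_\mathrm u}$ are open convex sets containing the origin. We put $w=\mathrm{col}(u,y)$.

The behavior $\mathfrak B$ consists of the forward complete solutions with $x\in\mathcal C^1$ and left-compact support. Its elements are called *trajectories*. Thus $\mathfrak B$ is shift invariant, and each trajectory *starts from rest*, i.e., it vanishes before some time. This last property is dropped in Section 3.3. The input class is left implicit in [9]. We use the usual convention that an input is measurable and stays in a compact subset of $\mathcal U$ on each bounded interval.

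Fix matrices $Q=Q^\top$, $S$ and $R=R^\top$. For signals on an interval $[t_0,t_1]$, define the symmetric bilinear form

$$
\langle v,w\rangle:=\int_{t_0}^{t_1}v(t)^\top\begin{pmatrix}Q&S\\S^\top&R\end{pmatrix}w(t)\,\mathrm dt. \tag{2}
$$

The total $(Q,S,R)$ supply of $w$ is then $\langle w,w\rangle$, which may have either sign.

**Definition 1 (Incremental dissipativity).** The system (1) is incrementally $(Q,S,R)$-dissipative if some $\mathcal V_\Delta:\mathcal X\times\mathcal X\to\mathbb R_0^+$, vanishing on the diagonal, satisfies

$$
\mathcal V_\Delta\big(x(t_1),\tilde x(t_1)\big)\le\mathcal V_\Delta\big(x(t_0),\tilde x(t_0)\big)+\langle\Delta w,\Delta w\rangle \tag{3}
$$

for any two trajectories and all $t_0\le t_1$.

Along a trajectory $(\bar x,\bar u,\bar y)$, the *differential form* of (1) is

$$
\delta\dot x=\tfrac{\partial f}{\partial x}\,\delta x+\tfrac{\partial f}{\partial u}\,\delta u,\qquad
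\delta y=\tfrac{\partial h}{\partial x}\,\delta x+\tfrac{\partial h}{\partial u}\,\delta u, \tag{4}
$$

with the Jacobians evaluated at $(\bar x,\bar u)$. We put $\delta w=\mathrm{col}(\delta u,\delta y)$.

**Definition 2 (Differential dissipativity).** The system (1) is differentially $(Q,S,R)$-dissipative if some $\mathcal V_\delta:\mathcal X\times\mathbb R^{n_\mathrm x}\to\mathbb R_0^+$, with $\mathcal V_\delta(\cdot,0)=0$, satisfies

$$
\mathcal V_\delta\big(\bar x(t_1),\delta x(t_1)\big)\le\mathcal V_\delta\big(\bar x(t_0),\delta x(t_0)\big)+\langle\delta w,\delta w\rangle \tag{5}
$$

along every trajectory, for all $t_0\le t_1$ and all solutions of (4) on $[t_0,t_1]$.

The two notions are connected by interpolation. Take two trajectories and a $\mathcal C^1$ path $\gamma:[0,1]\to\mathcal X$ from $\tilde x(t_0)$ to $x(t_0)$. For $\lambda\in[0,1]$, let $(\bar x_\lambda,\bar w_\lambda)$ solve (1) with

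$$
\bar x_\lambda(t_0)=\gamma(\lambda),\qquad \bar u_\lambda=\tilde u+\lambda\,\Delta u. \tag{6}
$$

The following property is part of the setting of [9, Sec. 2], and we assume it throughout.

> **A1.** Each solution specified by (6) coincides, for $t\ge t_0$, with a trajectory in $\mathfrak B$.

We use the standard theorem on differentiable dependence on initial states and inputs [8, Sec. 2.8], in the following form. The map $\lambda\mapsto(\bar x_\lambda,\bar w_\lambda)$ is $\mathcal C^1$ in the supremum norm on $[t_0,t_1]$, and its derivative $(\delta x_\lambda,\delta w_\lambda)$ solves (4) with

$$
\delta x_\lambda(t_0)=\gamma'(\lambda),\qquad\delta u_\lambda=\Delta u. \tag{7}
$$

By uniqueness of solutions, $\bar w_0=\tilde w$ and $\bar w_1=w$.

**Remark 3 (Joining trajectories).** Joining two trajectories may create a corner in $x$. We therefore call an *arc* any concatenation of finitely many compact pieces of trajectories whose state is continuous. For a pair of arcs, A1 applies to the pieces in turn, because the states $\bar x_\lambda(t)$ at a junction again form a $\mathcal C^1$ path. The inequalities (5) for the pieces add up. Hence (5)–(7) hold for arcs without any further assumption.

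## 3 Main results

We first compare the supply of an increment with that of one variation, and then construct the storage function. Sections 3.1 and 3.2 contain the entire proof of [9, Thm. 6].

### 3.1 Supply of a single variation

**Lemma 4 (Mean value inequality for the supply).** *Let $R\preceq0$. For any two arcs on $[t_0,t_1]$ and any interpolation (6), there is a $\lambda\in(0,1)$ such that*

$$
\langle\delta w_\lambda,\delta w_\lambda\rangle\le\langle\Delta w,\Delta w\rangle .
$$

**Proof.** Let $g(\lambda):=\langle\Delta w,\bar w_\lambda\rangle$. By (7), the signal $\delta w_\lambda-\Delta w$ has zero input component. Since $R\preceq0$, it follows for every $\lambda$ that

$$
0\ge\langle\delta w_\lambda-\Delta w,\,\delta w_\lambda-\Delta w\rangle
=\langle\delta w_\lambda,\delta w_\lambda\rangle-2g'(\lambda)+\langle\Delta w,\Delta w\rangle. \tag{8}
$$

The mean value theorem gives a $\lambda$ with $g'(\lambda)=g(1)-g(0)=\langle\Delta w,\Delta w\rangle$. For this $\lambda$, (8) is the claim. $\blacksquare$

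### 3.2 From differential to incremental dissipativity

**Theorem 5 (Verhoek et al. [9, Thm. 6]).** *In the setting of Section 2, let $R\preceq0$. If the system (1) is differentially $(Q,S,R)$-dissipative, then it is incrementally $(Q,S,R)$-dissipative.*

**Proof.** Consider the available storage of two copies of the system,

$$
\mathcal V_\mathrm a(a,\tilde a):=\sup\big\{-\langle\Delta w,\Delta w\rangle\big\}\in[0,\infty]. \tag{9}
$$

The supremum is over all pairs of arcs of equal duration that start at $(a,\tilde a)$. Duration zero is always allowed and contributes the value $0$.

A pair of trajectories on $[t_0,t_1]$ can be continued by any pair of arcs starting at $(x(t_1),\tilde x(t_1))$, and the supplies add. Taking the supremum over these continuations gives

$$
\mathcal V_\mathrm a\big(x(t_0),\tilde x(t_0)\big)\ge-\langle\Delta w,\Delta w\rangle+\mathcal V_\mathrm a\big(x(t_1),\tilde x(t_1)\big), \tag{10}
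$$

which is (3).

Next, take any pair of arcs in (9), and let $\gamma(\lambda)=\tilde a+\lambda(a-\tilde a)$. By Lemma 4, (5) and $\mathcal V_\delta\ge0$, there is a $\lambda$ with

$$
-\langle\Delta w,\Delta w\rangle\le-\langle\delta w_\lambda,\delta w_\lambda\rangle\le\mathcal V_\delta\big(\gamma(\lambda),a-\tilde a\big).
$$

Therefore

$$
\mathcal V_\mathrm a(a,\tilde a)\le\sup_{\lambda\in[0,1]}\mathcal V_\delta\big(\tilde a+\lambda(a-\tilde a),\,a-\tilde a\big). \tag{11}
$$

In particular, $\mathcal V_\mathrm a(a,a)=0$. If $\mathcal V_\delta$ is bounded on compact sets, then (11) also shows that $\mathcal V_\mathrm a$ is finite, and we take $\mathcal V_\Delta=\mathcal V_\mathrm a$.

For an arbitrary $\mathcal V_\delta$, choose $t_0$ in (10) so early that both trajectories are still at rest. The left-hand side is then zero, so $\mathcal V_\mathrm a$ is finite along every pair of trajectories. Replacing any infinite values of $\mathcal V_\mathrm a$ by $0$ therefore leaves (10) intact, and gives the required $\mathcal V_\Delta$. $\blacksquare$

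**Remark 6 (Comparison with the path integral proof).** In [9], the storage function is the energy

$$
E(\gamma):=\int_0^1\mathcal V_\delta\big(\gamma(\lambda),\gamma'(\lambda)\big)\,\mathrm d\lambda \tag{12}
$$

of a minimizing path from $\tilde a$ to $a$. Existence of a minimizer can be avoided there by passing to the infimum. Even so, that route has to transport the energy of paths along the flow, integrate (5) over $\lambda$, exchange the order of integration, and invoke an integral inequality. It also requires (12) to be defined and finite. None of these steps occurs above, where (5) is used for just one variation per pair of arcs. In exchange, (9) has no interpretation as a squared distance, and it may vanish off the diagonal. Corollary 8 provides a positive definite storage function when $\mathcal V_\delta$ has positive definite quadratic bounds.

### 3.3 Bounds on the incremental storage function

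Starting from rest was used only in the last paragraph of the proof of Theorem 5. In this subsection we allow *free initial states*. That is, $\mathfrak B$ may be any shift invariant set of solutions of (1) that are defined for all times from some instant onward and satisfy A1.

By (11), the theorem remains true in this case for every continuous $\mathcal V_\delta$. The next result shows that it also remains true whenever the storage function of [9] is well defined.

**Corollary 7 (Free initial states).** *Let (1) be differentially $(Q,S,R)$-dissipative with $R\preceq0$, and allow free initial states. Suppose that any $\tilde a,a\in\mathcal X$ are joined by a $\mathcal C^1$ path $\gamma$ in $\mathcal X$ for which (12) exists and is finite. Then $\mathcal V_\mathrm a$ is an incremental storage function, and $\mathcal V_\mathrm a(a,\tilde a)\le E(\gamma)$ for every such path.*

**Proof.** Interpolate a pair of arcs in (9) along $\gamma$. By (8) and (5),

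$$
\langle\Delta w,\Delta w\rangle-2g'(\lambda)\le\mathcal V_\delta\big(\gamma(\lambda),\gamma'(\lambda)\big).
$$

The integral of the left-hand side over $[0,1]$ is $-\langle\Delta w,\Delta w\rangle$. Hence $\mathcal V_\mathrm a(a,\tilde a)\le E(\gamma)<\infty$. The other properties follow from (10) and (11). $\blacksquare$

Stability analysis also requires a lower bound on the storage function. This is obtained by adding a terminal term to (9).

**Corollary 8 (Quadratic bounds).** *Let (1) be differentially $(Q,S,R)$-dissipative with $R\preceq0$, and allow free initial states. Suppose that there are matrices $0\preceq P_1\preceq P_2$ such that*

$$
\xi^\top P_1\xi\le\mathcal V_\delta(x,\xi)\le\xi^\top P_2\xi\qquad\text{for all }(x,\xi).
$$

*Then there is an incremental storage function with*

$$
(a-\tilde a)^\top P_1(a-\tilde a)\le\mathcal V_\Delta(a,\tilde a)\le(a-\tilde a)^\top P_2(a-\tilde a).
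$$

**Proof.** Append the terminal state to each signal, and replace (2) by the form $\big((v,\xi),(w,\eta)\big)\mapsto\langle v,w\rangle-\xi^\top P_1\eta$. The associated quadratic form is still non-positive when the input component is zero, so the proof of Lemma 4 applies unchanged. With $\gamma$ the segment from $\tilde a$ to $a$, it gives a $\lambda$ such that

$$
\begin{aligned}
\Delta x(t_1)^\top P_1\Delta x(t_1)-\langle\Delta w,\Delta w\rangle
&\le\delta x_\lambda(t_1)^\top P_1\,\delta x_\lambda(t_1)-\langle\delta w_\lambda,\delta w_\lambda\rangle\\
&\le\mathcal V_\delta\big(\gamma(\lambda),a-\tilde a\big)\\
&\le(a-\tilde a)^\top P_2(a-\tilde a).
\end{aligned}
$$

The second step uses the lower bound on $\mathcal V_\delta$ and (5). Let $\mathcal V_\Delta(a,\tilde a)$ be the supremum of the left-hand side over the pairs of arcs in (9). The display gives the upper bound, and duration zero gives the lower bound. Inequality (3) follows by continuation, as in (10). $\blacksquare$

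In particular, if $\mathcal V_\delta(x,\xi)=\xi^\top M\xi$ with a constant $M\succeq0$, then $P_1=P_2=M$ gives $\mathcal V_\Delta(a,\tilde a)=(a-\tilde a)^\top M(a-\tilde a)$. This is the storage function used for the convex tests in [9, Sec. 4].

## 4 Examples

The first example shows that Theorem 5 can fail for positive definite and for indefinite $R$, the cases left open in [9, Rem. 7].

**Example 9.** Let $\mathcal X=\mathcal U=\mathbb R$ and

$$
\dot x=-x+u,\qquad y=\mathrm{col}(\sin u,\,1-\cos u),\qquad(Q,S,R)=\big(-\tfrac12,0,I\big).
$$

Assumption A1 holds. Indeed, solutions exist for all future times, and any $\mathcal C^1$ state signal on $[t_0,\infty)$ has a $\mathcal C^1$ extension that vanishes in the far past, generated by the input $u=\dot x+x$.

Since $\delta y^\top\delta y=\delta u^2$, the differential supply rate is $\tfrac12\delta u^2$. Moreover,

$$
\tfrac{\mathrm d}{\mathrm dt}\,\delta x^2=\tfrac12\delta u^2-2\big(\delta x-\tfrac12\delta u\big)^2\le\tfrac12\delta u^2 .
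$$

The system is thus differentially dissipative with $\mathcal V_\delta=\delta x^2$.

Now compare the zero trajectory with the response to a continuous input that equals $0$ for $t\le0$ and $2\pi$ for $t\ge1$. For $t\ge1$ the outputs coincide, so the incremental supply rate is $-2\pi^2$. Inequality (3) would give

$$
0\le\mathcal V_\Delta\big(x(1),0\big)-2\pi^2(t_1-1)\qquad\text{for all }t_1\ge1,
$$

which is impossible. Adding a third output that is identically zero gives the same conclusion for the indefinite weight $R=\mathrm{diag}(1,1,-1)$. $\blacktriangleleft$

The second example shows that, with free initial states, the finite energy condition in Corollary 7 cannot be omitted.

**Example 10.** Consider all forward solutions on $\mathcal X=\mathbb R$ of

$$
\dot x=x-x^3,\qquad y=x^2,\qquad(Q,S,R)=(0,0,-1),
$$

where the input has no effect. The system is forward complete, so A1 holds. For $x(0)=a$ and $\delta x(0)=\xi$,

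$$
y(t)=\frac{a^2}{a^2+(1-a^2)e^{-2t}},\qquad
\delta y(t)=\frac{2a\xi\,e^{-2t}}{\big(a^2+(1-a^2)e^{-2t}\big)^2}.
$$

The signal $\delta y$ vanishes if $a=0$ and decays exponentially otherwise. Hence $\mathcal V_\delta(a,\xi):=\int_0^\infty\delta y(t)^2\,\mathrm dt$ is finite. It vanishes for $\xi=0$ and satisfies (5) with equality.

However, the incremental supply rate between the equilibria $1$ and $0$ equals $-1$ at all times, while the pair of states is constant. No real-valued $\mathcal V_\Delta$ can therefore satisfy (3). $\blacktriangleleft$

## 5 Conclusions

For $R\preceq0$ and trajectories that can be interpolated, the supply of an increment is at least the supply of one intermediate variation. Together with the available storage, this proves the theorem of Verhoek et al. in their setting, without path energies and without regularity of the differential storage function. The same computation covers free initial states when paths of finite energy exist, and it transfers quadratic bounds from the differential to the incremental storage function. Without the condition on $R$, the implication is false in general.
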